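# Reading the Exponent off the Spectrum: A Scaling Law for Vector Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Faghfoor Maghrebi, Eslami, and Dayan measured two laws on datasets of growing size $N$. At fixed recall, the cost of graph-based search grows like $N^c$, and local intrinsic dimensionality (LID) grows like $\log N$. What property of the data produces these laws, what determines $c$, and can a better index escape them?

We answer these questions for Gaussian data with an arbitrary covariance spectrum. A water-filling formula turns the spectrum and $N$ into a number $W$. (1) Every *stable* index with $N^{1+o(1)}$ lists needs work $e^{W}N^{-o(1)}$ per query, under any search procedure. This class includes inverted files and the exact and bounded-degree versions of HNSW and Vamana. (2) Beam search on a suitable layered index attains this bound. We also determine the exact price of greedy search on graphs over the data points.

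When the eigenvalues decay as $i^{-\gamma}$, both measured laws become theorems about one fixed distribution. LID is asymptotic to $\frac{2}{\gamma-1}\ln N$, the optimal work is $N^{c(\gamma)+o(1)}$ for an explicit $c(\gamma)\in(0,1)$, and the cost of exact Vamana lies between two sublinear powers of $N$. No transition to poly-logarithmic cost occurs.

## 1 Introduction

A vector database is typically filled by one embedding model. As the database grows, its size changes while the distribution of its vectors does not. A scaling law for search should therefore describe a fixed distribution at all sizes.

**The Sublinear Power Law.** Faghfoor Maghrebi, Eslami, and Dayan [1] measured HNSW [2] and Vamana [3] on up to a billion points. At fixed recall they found cost proportional to $N^c$ with $0<c<1$, rather than the poly-logarithmic cost usually claimed. They traced this to a second observation, that LID grows in proportion to $\log N$.

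**What Remained Open.** The theory in [1] takes an intrinsic dimension of $\Theta(\log N)$ as its premise, and its exponents are fitted to experiments. The sharpest analyses of graph search [6, 7, 8] use spheres whose dimension changes with $N$. These results do not identify which fixed distributions obey a power law or predict the exponent from the distribution. Nor do they show that the law survives a change of both the pruning rule and the search procedure.

**Core Contribution: A Spectral Scaling Law.** For every Gaussian distribution, we determine the optimal work of stable indexes up to a factor $N^{o(1)}$ (Theorem 2). The lower bound allows any degree, any beam width, and any adaptive traversal. The logarithm of the optimal work is proportional to the number $D$ of principal directions that $N$ samples resolve. The cost is thus a power of $N$ exactly when $D=\Theta(\log N)$, and poly-logarithmic exactly when $D=O(\log\log N)$.

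**Additional Contribution: Explicit Exponents.** For polynomially decaying spectra, we compute the exponents and derive the logarithmic growth of LID (Theorem 9). We also prove lower and upper power laws for beam search on exact Vamana (Theorem 11). Discussion 2 states what the results do not cover.

## 2 Background

**Data and Queries.** Let $\mu$ be a Gaussian measure on $\mathbb R^d$ or on a separable Hilbert space. After an isometry, its coordinates are independent and centered, with variances $\lambda_i>0$ and $\sum_i\lambda_i<\infty$. The $N$ data points and the query $q$ are independent draws from $\mu$. *Recall* is the expected fraction of the $k$ nearest neighbors that the search returns, for fixed $k$. All bounds in Sections 3 and 4 are uniform over spectra, so the spectrum may also depend on $N$.

**Graph-based Indexes.** In exact Vamana with slack $\alpha$, a node $y$ scans all other points by increasing distance. It links to $x$ unless an already accepted $z$ satisfies $\alpha\|z-x\|<\|y-x\|$. The case $\alpha=1$ is the sparse neighborhood graph [4], and exact HNSW builds that graph on $O(\log N)$ nested random layers. The bounded-degree versions stop after $M$ links.

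Beam search of width $b$ keeps the $b$ closest points evaluated so far. It repeatedly expands the closest unexpanded one among them, evaluating its out-neighbors, until none remains.

**Stable Indexes.** A *record* is a data point together with an independent random mark, such as its HNSW level. Records are i.i.d. An *index* maps a set of records to a family of lists of records. Some lists are public, such as entry lists or buckets. In addition, each record owns a fixed number of lists, such as one adjacency list per layer.

A search may open a public list or a list owned by a record it has seen. It then sees all records in that list, and it may return only records it has seen. Its choices may depend arbitrarily on $q$ and on what it has seen. The index and the search may also use $\mu$, $N$, and an independent random seed.

Opening a list of length $s$ costs $1+s$ units of *work*. For graph indexes, the number of *distance computations* is the number of distinct records seen.

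An index is **stable** if each list has an *admission region*, determined by its name, its owner, and its current contents, with the following property:

> When a record is added to the dataset, it enters the list if it lies in the admission region. Otherwise the list does not change.

Every construction above is stable. Acceptance depends only on the owner and on closer accepted points, and a rejected point affects nothing. The entry point may be a random record, the record with the highest level, or the record nearest a fixed vector. Nearest-neighbor graphs, hash tables, and inverted files with independently trained centroids are also stable.

**Earlier Analyses of Graph Search.** Indyk and Xu [5] bound greedy search on Vamana using the doubling dimension, and Section 5.2 uses their contraction argument. Laarhoven [6] analyzes greedy walks on random spherical data and asks for lower bounds comparable to those for hashing.

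On the sphere with $d\ll\log N$, Prokhorenkova and Shekhovtsov [7] obtain cost about $e^{0.262d}$ for beam search. Lu [8] determines the degree needed for greedy search from every entry, which is about $2^{d/2}$ in that regime. Lu also obtains cost about $e^{0.243d}$ with restarts, with matching lower bounds for threshold and nearest-neighbor graphs over a range of degrees. Our Theorem 3 is a counterpart of Lu's greedy threshold for general spectra. Graphs with auxiliary nodes are studied in [9].

**Borrowed Ideas.** Hypercontractive lower bounds and random filter trees come from hashing, notably the data-independent list-of-points model of [10]. Dubiner [11] gave an information theory of bucketing for planted pairs, including heterogeneous coordinates. Our formula for $W$ is the Gaussian water-filling solution for relaxed Wyner common information [12], evaluated at rate $\ln N$. Describing a best random match by exponential tilting is standard in source coding [13]. Lemma 7 is the sample compression argument of [14], and Lemma 10 is a version of known estimates for randomly centered small balls [15].

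**Two Tools.** Call a random variable *$v$-regular* if it equals its mean plus at most two sums $\sum_j a_j(g_j^2-1)$. Within each sum, the $g_j$ are independent standard normals, $|a_j|\le1$, and $\sum_j a_j^2\le v$. By [16, Lemma 1], applied separately to positive and negative coefficients, there is an absolute $C_0\ge1$ such that every such variable $S$ satisfies
$$\Pr\big[|S-\mathbb ES|>C_0(\sqrt{vz}+z)\big]\le e^{-z}\qquad(z\ge1).\tag{1}$$

Nelson's inequality [17] concerns jointly Gaussian $q,x$ whose coordinate pairs are independent, with correlations in $[0,\theta]$. For nonnegative $F_1,F_2$, it states that
$$\mathbb E\,F_1(q)F_2(x)\le\|F_1(q)\|_{1+\theta}\,\|F_2(x)\|_{1+\theta}.\tag{2}$$

## 3 How Search Cost Scales

### 3.1 From the Spectrum to the Cost

For $t>0$ and $0\le s<1$, define
$$\rho(t)=\frac{t}{\sqrt{1+t+t^2}},\qquad h(t)=\frac{t}{(1+t)^2},\qquad f(t)=\frac{\ln(1+t)-h(t)}2,\qquad w(s)=-\frac{\ln(1-s^2)}2 .$$
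For a *resolution* $\beta>0$, put $t_i=\beta\lambda_i$, $\rho_i=\rho(t_i)$, $h_i=h(t_i)$, and $H_i=-\frac12[\ln(1-h_i)+h_i]$. Expanding the logarithm and using $h_i\le\frac14$ gives
$$0\le H_i\le\frac{h_i^2}{4(1-h_i)}\le\min\Big(\frac{\rho_i^2}{4},\frac1{48}\Big).$$
Direct calculation gives
$$f(t_i)=w(\rho_i)+H_i,\qquad \operatorname{artanh}\rho_i-f(t_i)=\ln(1+\rho_i)-H_i>0.\tag{3}$$

| Symbol | Definition | Meaning |
|---|---|---|
| $R$ | $\sum_i f(t_i)$ | Logarithm of the dataset size |
| $H$ | $\sum_i H_i$ | Bias of nearest neighbors toward the center |
| $D$ | $\sum_i\rho_i^2$ | Number of resolved directions |
| $\theta$ | Solves $\sum_i(\operatorname{artanh}\rho_i-\operatorname{artanh}\theta)_+=R$ | Water level |
| $W$ | $\sum_i w(\min(\rho_i,\theta))$ | Logarithm of the optimal work |
| $G$ | $\frac12\sum_i\ln(1+\rho_i^2)$ | Logarithm of the greedy work |

By (3), a unique water level $\theta\in(0,1)$ exists. The sum $R$ increases continuously from $0$ to $\infty$, so there is a unique $\beta_N$ with $R=\ln N$.

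**Lemma 1 (Comparison).** *We have $\max(H,D/6)\le W\le G\le D/2\le R$. The quantities $D$ and $G$ increase with $\beta$. When $\beta$ changes, each of $D,W,G$ changes by at most four times the change in $R$.*

*Proof.* For $\vartheta\in(0,1)$ and $\rho=\rho(t)$, let
$$\varphi_\vartheta(t)=\min_{0\le s\le\rho}\big\{w(s)+\vartheta\,[\operatorname{artanh}\rho-\operatorname{artanh}s-f(t)]\big\}.$$
The derivative in $s$ is $(s-\vartheta)/(1-s^2)$, so the minimizer is $\min(\rho,\vartheta)$. Substituting $s=\min(\rho_i,\theta)$ shows that $\sum_i\varphi_\vartheta(t_i)\le W$, with equality at $\vartheta=\theta$. Hence
$$W=\max_\vartheta\sum_i\varphi_\vartheta(t_i).\tag{4}$$

For the lower bound on $W$, take $\vartheta=1/3$. If $\rho_i\le1/3$, then $\varphi_{1/3}(t_i)=(2w(\rho_i)-H_i)/3\ge\rho_i^2/4\ge H_i$. Otherwise
$$3\varphi_{1/3}(t_i)=\ln\tfrac{27(1+\rho_i)}{32}-H_i.$$
This is at least $3H_i$ because $\ln\frac98>\frac4{48}$. It is at least $\rho_i^2/2$ because $\ln\frac{27(1+\rho)}{32}-\frac1{48}-\frac{\rho^2}2$ is concave and is positive at $\rho=1/3$ and $\rho=1$.

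For the upper bound, take $s=\rho/\sqrt{1+\rho^2}$. Then $w(s)=\frac12\ln(1+\rho^2)$ and $\operatorname{artanh}s\ge\ln(1+\rho)$, so the bracket is nonpositive by (3). Thus $W\le G$. Also $\frac12\ln(1+\rho^2)\le\rho^2/2\le w(\rho)\le f$, which gives $G\le D/2\le R$.

Finally, write $\partial=t\,\frac{d}{dt}$. We have
$$\partial f=\frac{t^2(3+t)}{2(1+t)^3}\ge\frac{\rho^2}2,\qquad 0\le\partial\rho^2\le2\rho^2,\qquad 0\le\partial w(\rho)=\frac{\rho^2(2+t)}{2(1+t)}\le\rho^2 .$$
Moreover $\partial\varphi_\vartheta=\min(1,\vartheta/\rho)\,\partial w(\rho)-\vartheta\,\partial f$, so $|\partial\varphi_\vartheta|\le2\,\partial f$. Together with (4), these bounds give the remaining claims. ∎

### 3.2 The Scaling Law

In the following statements, $D,W,G$ are evaluated at $\beta_N$. Put $\ell=\ln\ln N$ and
$$\mathcal E=(D+\ell)^{3/4}\ell^{1/4}.$$
For every fixed $\eta>0$, this error term is at most $\eta D+O(\ell)$.

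**Theorem 2 (Spectral Scaling Law).** *Fix a recall target $\delta\in(0,1)$. The following hold for all large $N$ and every spectrum.*

*(a) Let $N\le m\le N^2$. On a stable index with at most $m$ lists, every search procedure with recall at least $\delta$ has expected work at least $\frac Nm\,e^{W-O(\mathcal E)}$. On a stable graph index with $O(\log N)$ layers and entry lists, it makes at least $e^{W/2-O(\mathcal E)}$ distance computations in expectation.*

*(b) There is a stable index with $N^{1+o(1)}$ lists on which layer-by-layer beam search has recall $1-o(1)$ and expected work at most $e^{W+O((\ln N)^{0.9})}$.*

The index in (b) has auxiliary routing nodes, and its work bound includes scanning the edges to them. The next theorem concerns graphs on the data points alone, with $k=1$.

**Theorem 3 (Price of Greedy Search).**

*(a) There is a stable graph index with $O(\log N)$ layers on which, with probability $1-o(1)$, greedy search finds the nearest neighbor with work at most $e^{G+O(\mathcal E)}$.*

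*(b) Let a graph be built from the data in any way. With probability $1-o(1)$, the query's second-nearest neighbor either has no edge to its nearest neighbor or has degree at least $e^{G-O(\mathcal E)}$.*

By (b), no graph can eliminate false local minima at a smaller exponent than $G$. Combining the two theorems with Lemma 1 classifies all spectra.

**Corollary 4 (Regimes).** *For $k=1$ and fixed recall, the optimal work of stable graph indexes with $O(\log N)$ layers lies between $e^{D/6-O(\mathcal E)}$ and $e^{D/2+O(\mathcal E)}$. It is $N^{\Theta(1)}$ if and only if $D=\Theta(\log N)$. It is poly-logarithmic if and only if $D=O(\log\log N)$.*

## 4 Proof of the Scaling Law

We first replace the query and its nearest neighbors by a jointly Gaussian model (Section 4.1). We then prove the lower bound (Section 4.2), the beam search bound (Section 4.3), and the greedy bounds (Section 4.4).

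### 4.1 Anatomy of a Nearest Neighbor

**The Tilted Law.** For a resolution $\beta\le\beta_N$, define
$$\Lambda(q,x)=-\tfrac\beta2\|x-q\|^2-\ln\!\int e^{-\beta\|y-q\|^2/2}\mu(dy).$$
Under the law $\Pi$, we draw $q\sim\mu$ and then draw $x,x'$ independently with $\mu$-density $e^{\Lambda(q,\cdot)}$. Coordinates remain independent, and
$$x_i\mid q_i\ \sim\ \mathcal N\Big(\frac{t_iq_i}{1+t_i},\frac{\lambda_i}{1+t_i}\Big).$$
Thus $x_i$ has variance $\lambda_i(1-h_i)$, correlation $\rho_i$ with $q_i$, and correlation $\rho_i^2$ with $x_i'$. Write $\hat q_i,\hat x_i$ for the coordinates scaled to unit variance under $\Pi$.

The law $\nu$ of $x$ is more central than $\mu$, an instance of hubness [18]. Its log-density is
$$\zeta(x):=\ln\frac{d\nu}{d\mu}(x)=H-\frac12\sum_ih_i(\hat x_i^2-1).$$
Since $\sum_i h_i^2\le\sum_i\rho_i^2<\infty$, Kakutani's theorem shows that all densities used below exist in infinite dimension too.

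**Information Densities.** Let $\mathsf i(a;b)$ be the log-density of the joint law of $(a,b)$ relative to the product of its marginals. Its mean is the mutual information $I(a;b)$. For Gaussian vectors with canonical correlations $r_j$,
$$\mathsf i(a;b)=\sum_j\Big[w(r_j)+\frac{r_j}2(g_j^2-g_j'^2)\Big].\tag{5}$$
This variable is $(\frac12\sum_jr_j^2)$-regular, and hence $I(a;b)$-regular. The squared canonical correlation between $q_i$ and $(x_i,x_i')$ is $2\rho_i^2/(1+\rho_i^2)$. The following statistics are therefore $D$-regular under $\Pi$.

| Statistic | Mean |
|---|---|
| $\zeta(x)$ | $H$ |
| $\Lambda(q,x)=\mathsf i(q;x)+\zeta(x)$ | $R$ |
| $\mathsf i(x;x')+\zeta(x)$ | $R-G$ |
| $\mathsf i(q;x,x')$ | $R-H+G$ |

Let $D_N$ be the value of $D$ at $\beta_N$, and set
$$\sigma=C_0(\sqrt{3\ell D_N}+3\ell),\qquad \Delta=C_0(\sqrt{8\sigma D_N}+8\sigma).$$
Then $3\ell\le\sigma\le\Delta/8$ and $\Delta=O(\mathcal E)=o(\ln N)$. By (1), a $D$-regular statistic is within $\sigma$ of its mean except with probability $(\ln N)^{-3}$. It is within $\Delta$ except with probability $e^{-8\sigma}$.

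**Lemma 5 (Transfer).** *Let $e^{2\sigma}<n\le N$. Sample each data point independently with probability $n/N$, and choose $\beta$ so that $R=\ln n-2\sigma$. Call a sampled point $x$ a* contender *if $\Lambda(q,x)\ge R-\sigma$.*

*(a) With probability $1-O((\ln N)^{-3})$, there are at least $\ln N$ contenders, even after each is discarded independently with probability $1/2$.*

*(b) For any event $E$, the expected number of contenders $x$ with $(q,x)\in E$ is at most $e^{3\sigma}\Pi(E)$. For ordered pairs of distinct contenders and events of $(q,x,x')$, the bound is $e^{6\sigma}\Pi(E)$. The events may depend on independent randomness.*

*Proof.* (a) By Markov's inequality, all $q$ outside a set of measure $2(\ln N)^{-3}$ satisfy $\Pi(|\Lambda-R|\le\sigma\mid q)\ge\frac12$. For these queries,
$$\mu\{x:\Lambda(q,x)\ge R-\sigma\}\ge\tfrac12e^{-R-\sigma}=e^\sigma/(2n).$$
The number of surviving contenders is then binomial with mean at least $(\ln N)^3/4$. A Chernoff bound completes (a).

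(b) On the contender region, the density of $\mu$ relative to $\Pi(\cdot\mid q)$ is at most $e^{-R+\sigma}=e^{3\sigma}/n$. Sum over sampled points or pairs. ∎

Since $\Lambda$ decreases with distance, the $k$ nearest neighbors are contenders whenever there are at least $k$ contenders.

Sections 4.2 and 4.3 use $n=N$. By Lemma 1, the resulting $W$ differs from its value at $\beta_N$ by at most $\Delta$. For the finitely many coordinates with $\rho_i>\theta$, put $v_i=(1-\rho_i)/(1-\theta)$. The identity $-\ln(1-s)=\operatorname{artanh}s+w(s)$ gives
$$J:=-\frac12\sum_{\rho_i>\theta}\ln v_i=R-\frac{W+H}2.\tag{6}$$

### 4.2 Lower Bound for Stable Indexes

A list serves a rectangle: the queries that open it, times the points it admits. We first bound how many pairs of a query and a near neighbor one rectangle can capture.

**Lemma 6 (Rectangles).** *There is an event $E$ of $(q,x)$ with $\Pi(E^c)\le2e^{-8\sigma}$ such that, for all measurable $A,B$,*
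$$\Pi\big(E\cap(A\times B)\big)\le e^{2\Delta}\Big(e^{(1-\theta)R-W}\mu(A)\mu(B)\Big)^{1/(1+\theta)}.$$

*Proof.* Define $\tilde\Pi$ by changing only the coordinates with $\rho_i>\theta$. There, give $(\hat q_i,\hat x_i)$ variances $v_i$ and correlation $\theta$. Let $\tilde\mu,\tilde\nu$ be its marginals. Apply (2) under $\tilde\Pi$ to
$$F_1=\mathbf 1_A\,(d\mu/d\tilde\mu)^{1/(1+\theta)},\qquad F_2=\mathbf 1_B\,(d\nu/d\tilde\nu)^{1/(1+\theta)}.$$
This yields
$$\mathbb E_\Pi\big[\mathbf 1_{A\times B}\,e^{-\psi}\big]\le\big(\mu(A)\nu(B)\big)^{1/(1+\theta)},\qquad \psi=\ln\frac{d\Pi}{d\tilde\Pi}-\frac1{1+\theta}\ln\Big(\frac{d\mu}{d\tilde\mu}\frac{d\nu}{d\tilde\nu}\Big).$$

On a changed coordinate, write $\hat q_i+\hat x_i=\sqrt{2(1+\rho_i)}\,g_i$ and $\hat q_i-\hat x_i=\sqrt{2(1-\rho_i)}\,g_i'$. Under $\Pi$, the $g_i,g_i'$ are independent standard normals. Substituting the Gaussian densities shows that this coordinate contributes
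$$-(\operatorname{artanh}\rho_i-\operatorname{artanh}\theta)-\frac{\ln v_i}{1+\theta}+\frac{\rho_i-\theta}{2(1+\theta)}(g_i^2-g_i'^2)$$
to $\psi$. So $\psi$ is $D$-regular with mean $-R+2J/(1+\theta)$. By (6),
$$(1+\theta)\,\mathbb E\psi+H=(1-\theta)R-W.$$

Take $E=\{\psi\le\mathbb E\psi+\Delta,\ \zeta(x)\le H+\Delta\}$. We may intersect $B$ with $\{\zeta\le H+\Delta\}$, after which $\nu(B)\le e^{H+\Delta}\mu(B)$. The claim follows. ∎

The lists of a graph depend on the data. Stability still forces short lists to have small admission regions.

**Lemma 7 (Admission).** *Consider a stable index with at most $N^2$ lists. With probability at least $1-N^{-3}$, every list admits a fresh record with probability at most $12(1+s)\ln N/N$, where $s$ is its length.*

*Proof.* The claim is trivial for $s>N/4$. Fix a list and a set $S$ of $s\le N/4$ record labels. Condition on the seed, the owner, and the records in $S$. These determine the region $B$ that the list would have if its contents were $S$.

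Suppose its contents are $S$, and take any other record besides the owner. Regard that record as added last. It did not enter, so the list was already $S$ and the record lies outside $B$. There are at least $N/2$ such independent records. If $B$ violates the stated bound, they all avoid it with probability at most $N^{-6(1+s)}$. A union bound over lists, sizes $s$, and the at most $N^s$ sets $S$ finishes the proof. ∎

*Proof of Theorem 2(a).* Put $T=\frac Nm e^{W-6\Delta}$. We show that recall is $o(1)$ whenever
$$\Pr[\text{work}>T]\le e^{-4\sigma}.\tag{7}$$

By Lemma 5, with probability $1-o(1)$, each of the $k$ nearest neighbors is a contender $x$ with $(q,x)\in E$. It suffices to bound the expected number of such contenders that the search sees. Let $Y_1$ be the first record and $X_1$ its point. By symmetry and the density bound in Lemma 5(b), this expectation is at most
$$e^{3\sigma}\,{\Pr}^*\big[Y_1\text{ is seen},\ (q,X_1)\in E\big].\tag{8}$$
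Under $\Pr^*$, the pair $(q,X_1)$ has law $\Pi$ and everything else is independent of it.

Let $P'$ be the dataset with $Y_1$ replaced by a fresh record $Y'$. Under $\Pr^*$, the pair $(q,P')$ has the original law of a query and a dataset. Each of the following events has probability at most $e^{-4\sigma}$:

1. The search on $P'$ does more than $T$ work. This is assumption (7).
2. It does at most $T$ work and sees $Y'$. By symmetry, this has probability at most $T/N\le e^{-6\Delta}$.
3. The conclusion of Lemma 7 fails for $P'$.

Suppose none occurs. No list opened on $P'$ contains $Y'$ or is owned by it, so deleting $Y'$ leaves these lists unchanged. If none of them admits $Y_1$, adding $Y_1$ also leaves them unchanged. The search on the original dataset then follows the same steps and never sees $Y_1$.

Thus, if $Y_1$ is seen, then $q\in A_j$ and $Y_1\in B_j$ for some list $j$ of $P'$. Here $B_j$ is its admission region, and $A_j$ is the set of queries whose search on $P'$ opens $j$ and does at most $T$ work.

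Condition on $P'$ and the seed, which are independent of $(q,Y_1)$. If $s_j$ is the length of list $j$, then $\sum_j\mu(A_j)(1+s_j)\le T$. Let $B_j^a$ be the points admitted with mark $a$. Lemma 7 gives
$$\mathbb E_a\sum_j\mu(A_j)\mu(B_j^a)\le12\,T\ln N/N.$$
Apply Lemma 6 to each rectangle, then Hölder's inequality over the $m$ lists, then Jensen's inequality over $a$. Using $e^R\le N$, we get
$$\mathbb E_a\sum_j\Pi\big(E\cap(A_j\times B_j^a)\big)\le e^{2\Delta}\Big(12\ln N\cdot(m/N)^\theta\,Te^{-W}\Big)^{1/(1+\theta)}\le e^{2\Delta}e^{-5\Delta/2}\le e^{-4\sigma}.$$
So (8) is at most $4e^{-\sigma}=o(1)$.

Recall $\delta$ therefore contradicts (7), and the expected work is at least $e^{-4\sigma}T$. For the second claim, $m=O(N\log N)$. A search that sees $S$ records opens $O((1+S)\log N)$ distinct lists, each of length at most $S$. Its work is $O((1+S)^2\log N)$, so the failure of (7) gives $\mathbb ES\ge e^{W/2-O(\mathcal E)}$. ∎

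### 4.3 Beam Search Attains the Bound

*Proof of Theorem 2(b).* We build a tree whose leaves describe what a query and its nearest neighbor have in common.

**Shared Component.** On the coordinates with $\rho_i>\theta$, we can realize $\Pi$ as
$$\hat q_i=\sqrt{1-v_i}\,U_i+\sqrt{v_i}\,\xi_i,\qquad \hat x_i=\sqrt{1-v_i}\,U_i+\sqrt{v_i}\,\xi_i'.$$
Here $U$ is a standard Gaussian vector, and the $(\xi_i,\xi'_i)$ are independent standard pairs with correlation $\theta$. Then $I(U;q)=I(U;x)=J$, and
$$I(U;q,x)=\frac12\sum_{\rho_i>\theta}\ln\frac{1+\rho_i}{v_i(1+\theta)}=R.$$

Let $K=\lceil(\ln N)^{1/8}\rceil$. Regard $U$ as a Brownian motion at time $1$. Observe it at times $0=\tau_0<\dots<\tau_K=1$ chosen so that the values $U^j$ satisfy $I(U^j;q,x)=jR/K$. Write $\mathsf i_j$ for information densities involving $U^j$.

By (5), the statistics below are $(\ln N)$-regular. Except with probability $e^{-8\sigma}$, each deviates from its mean by at most
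$$\Delta'=C_0(\sqrt{8\sigma\ln N}+8\sigma)=O\big((\ln N)^{3/4}\ell^{1/4}\big).$$

**Index.** Build a tree of depth $K$ and fan-out $M=\lceil e^{R/K+3\Delta'}\rceil$. Label the root $0$. Label each node at depth $j$ by adding to its parent's label an independent Brownian increment of duration $\tau_j-\tau_{j-1}$. Leaf $u$ lists the data points $x$ with
$$\mathsf i_K(u;x)+\zeta(x)\ge J+H-\Delta'.$$
These regions do not depend on the data, so the index is stable. It has $N^{1+o(1)}$ nodes. The exponential of the left side is a $\mu$-density. By Markov's inequality and (6), every leaf therefore has expected length at most
$$Ne^{-J-H+\Delta'}\le e^{(W-H)/2+2\Delta'}.$$

**Search.** The covariance of $q$ given $U^j=u$ does not depend on $u$. Hence $\mathsf i_j(u;q)=Q_j(q)+\langle c_u,q\rangle+a_u$, where $Q_j$ is common to all nodes at depth $j$. Add one coordinate to the space, and give node $u$ the routing vector
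$$\Big(c_u/2,\ \sqrt{C-a_u-\|c_u\|^2/4}\Big)$$
for a sufficiently large common $C$. Its squared distance to $q$ is $\|q\|^2+C-\langle c_u,q\rangle-a_u$. Within a layer, closer nodes thus have larger $\mathsf i_j(u;q)$.

At each depth, the search keeps the
$$b=\big\lceil e^{(W+H)/2+6K\Delta'}\big\rceil$$
closest children of its current beam. At the end it scans the retained leaves. These leaves do not depend on the data, and $H\le W$, so the expected work is at most
$$Kb(M+1)+b\big(1+e^{(W-H)/2+2\Delta'}\big)\le e^{W+R/K+O(K\Delta')}=e^{W+O((\ln N)^{0.9})}.$$

**Recall.** Call a node $u$ at depth $j$ *promising* if $\mathsf i_j(u;q)\ge I(U^j;q)-\Delta'$. By Markov's inequality, the expected number of such nodes is at most
$$M^je^{-I(U^j;q)+\Delta'}\le e^{I(U^j;x\mid q)+5K\Delta'}\le e^{R-J+5K\Delta'}\le be^{-\Delta'}.$$
The middle step is the data-processing inequality. With probability $1-o(1)$, no layer has more than $b$ promising nodes. The beam then retains every root-to-leaf path of promising nodes.

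Call a path *good* for $(q,x)$ if its nodes are promising, its leaf admits $x$, and $|\mathsf i_j(u_j;q,x)-jR/K|\le\Delta'$ for all $j$. The sequence $(U^j)$ is good except with probability $(2K+1)e^{-8\sigma}$.

We find such a path in the tree by rejection sampling. Given $(q,x)$, the sequence $(U^j)$ is a Markov chain. Relative to a Brownian step, its $j$-th transition has density
$$p_j=\exp\big(\mathsf i_j(u_j;q,x)-\mathsf i_{j-1}(u_{j-1};q,x)\big).$$
On good paths, $p_j\le\Gamma:=e^{R/K+2\Delta'}$. Starting at the root, accept each child independently with probability $(p_j/\Gamma)\mathbf 1[p_j\le\Gamma]$, and move to the first accepted child.

A random child is accepted with probability at most $1/\Gamma$. The chosen label therefore has density at least
$$\frac{p_j}\Gamma\mathbf 1[p_j\le\Gamma]\sum_{a=0}^{M-1}(1-1/\Gamma)^a\ \ge\ (1-e^{-M/\Gamma})\,p_j\mathbf 1[p_j\le\Gamma].$$
Since $e^{-M/\Gamma}\le e^{-8\sigma}$, under $\Pi$ the tree contains a good path except with probability $4Ke^{-8\sigma}$. By Lemma 5, with probability $1-o(1)$, every contender has a good path and the $k$ nearest neighbors are contenders. The search returns them all. ∎

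### 4.4 Greedy Search on the Data Points

*Proof of Theorem 3(a).* Form nested layers by repeatedly keeping each point with probability $1/2$. Layer $j$ has expected size $n_j=2^{-j}N$. Stop at the first layer with $n_j\le e^{2\sigma}$, and make it the entry list.

In each lower layer, use the resolution of Lemma 5 for $n=n_j$. Link $y$ to $x$ when
$$\mathsf i(x;y)+\zeta(x)\ge R-G-\Delta,\tag{9}$$
where $\mathsf i$ is the information density of $(x,x')$. The index is stable because (9) depends only on the two endpoints.

For fixed $y$, the exponential of the left side of (9) is a $\mu$-density. The degree of $y$ is therefore binomial with mean at most $e^{G+\Delta+2\sigma}$. Since $G$ increases with $\beta$, a Chernoff bound shows that, with probability $1-o(1)$, all degrees are at most $2e^{G(\beta_N)+2\Delta}$ and the entry list has length at most $2e^{2\sigma}$.

Consider layer $j$. By Lemma 5(a), the query's nearest neighbors in layers $j$ and $j+1$ are both contenders. By Lemma 5(b), every ordered pair of distinct contenders satisfies (9). These statements fail with probability $O((\ln N)^{-3})$, so with probability $1-o(1)$ they hold in all layers.

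Greedy search then moves from each layer's nearest neighbor to the next layer's in at most one step. It opens at most two lists per layer. ∎

*Proof of Theorem 3(b).* Use Lemma 5 with $n=N$. With probability $1-o(1)$, the nearest neighbor $x$ and second-nearest neighbor $y$ satisfy
$$\zeta(y)\ge H-\Delta,\qquad \mathsf i(q;x,y)\ge R-H+G-\Delta.$$
By Markov's inequality, the expected number of data points satisfying the first condition is at most $Ne^{-H+\Delta}$. For a fixed pair $(x,y)$, the queries satisfying the second condition have measure at most $e^{-R+H-G+\Delta}$.

Sum over the edges leaving points that satisfy the first condition and have degree at most $T$. The probability that $y$ has degree at most $T$ and links to $x$ is at most $o(1)+Te^{-G+2\Delta+2\sigma}$. Take $T=e^{G-3\Delta}$ and apply Lemma 1. ∎

## 5 Predicting the Exponent

We now fix the distribution with $\lambda_i=i^{-\gamma}$ for all $i\ge1$, where $\gamma>1$. Constants in this section may depend on $\gamma$.

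### 5.1 Polynomial Spectra

Put $s=1/\gamma$ and $\kappa=2/(\gamma-1)$. For a function $F$ of $t$, write $\langle F\rangle=\int_0^\infty F(u^{-\gamma})\,du$.

**Lemma 8 (Spectral Sums).** *As $\beta\to\infty$, we have $R\sim\langle f\rangle\beta^s$, where $\langle f\rangle=\frac{\pi(1-s^2)}{2\sin\pi s}$. Moreover, $W/R\to c(\gamma)$ and $G/R\to c_{\rm gr}(\gamma)$, where*
$$c(\gamma)=\frac{\sup_\vartheta\langle\varphi_\vartheta\rangle}{\langle f\rangle},\qquad c_{\rm gr}(\gamma)=\frac{2\big[\,2^{s/2}\cos(s\arctan\sqrt7)-\cos(\pi s/3)\big]}{1-s^2}.$$
*These satisfy $0<c_{\rm gr}/3\le c\le c_{\rm gr}<1$.*

*Proof.* If $F$ is increasing and $0\le F\le4f$, comparison with an integral gives
$$\sum_iF(\beta i^{-\gamma})=\beta^s\langle F\rangle+O(\ln\beta).$$
By the derivative bounds in Lemma 1, this applies to $f$, to $\frac12\ln(1+\rho^2)$, and to $\varphi_\vartheta+2f$, uniformly in $\vartheta$. With (4), this gives the limits as ratios of integrals.

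To evaluate them, use $\langle\ln(1+zt)\rangle=\pi z^s/\sin\pi s$ for $\operatorname{Re}z>0$, and $\langle\partial F\rangle=s\langle F\rangle$. Since $h=\partial^2\ln(1+t)$, we obtain $\langle f\rangle$. Also,
$$1+\rho^2=\frac{1+t+2t^2}{1+t+t^2}=\frac{|1+\sqrt2\,e^{\mathrm i\arctan\sqrt7}\,t|^2}{|1+e^{\mathrm i\pi/3}\,t|^2},$$
which gives $c_{\rm gr}$. The inequalities follow from Lemma 1 and $0<\frac12\ln(1+\rho^2)<f$. ∎

Let $B(q,r)$ be the ball of radius $r$ around $q$. Following [19], the LID of $q$ at size $N$ is the derivative $d\ln\mu(B(q,r))/d\ln r$ at the radius where $\mu(B(q,r))=1/N$. This is the population quantity behind the estimator used in [1].

**Theorem 9 (A Power Law Without a Transition).** *At every fixed recall in $(0,1)$, the optimal work of stable indexes with $N^{1+o(1)}$ lists is $N^{c(\gamma)+o(1)}$. The bounds of Theorem 3 are $N^{c_{\rm gr}(\gamma)+o(1)}$. The LID of a random query, divided by $\ln N$, tends to $\kappa$ in probability.*

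| Decay $\gamma$ | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|
| LID$/\ln N$ | 4 | 2 | 1 | 2/3 |
| $c_{\rm gr}(\gamma)$ | 0.38 | 0.30 | 0.21 | 0.16 |

The proof needs one geometric estimate.

**Lemma 10 (Ball Growth).** *Let $r=a(\ln N)^{-1/\kappa}$, where $a^2=\kappa\langle f\rangle^\gamma$. For fixed $u,\eta>0$, all $q$ outside a set of measure $N^{-\Omega(1)}$ satisfy*
$$N^{-u^{-\kappa}-\eta}\le\mu(B(q,ur))\le N^{-u^{-\kappa}+\eta}.$$

*Proof.* Under $\Pi$, we have $\beta\|x-q\|^2=\sum_i\chi(t_i)g_i^2$, where
$$\chi(t)=1-(1+t)^{-2}=(\partial+\partial^2)\ln(1+t).$$
Since $\chi$ is increasing and bounded, with $\langle\chi\rangle=\kappa\langle f\rangle$, this sum is $O(R)$-regular with mean $(\kappa+o(1))R$.

Fix a small $\varepsilon>0$, and apply (1) with $z$ a small multiple of $R$. Except with $\Pi$-probability $e^{-\Omega(R)}$,
$$\|x-q\|=(1\pm\varepsilon)\,aR^{-1/\kappa}\qquad\text{and}\qquad\Lambda(q,x)=(1\pm\varepsilon)R.$$
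For all $q$ outside a set of measure $e^{-\Omega(R)}$, this event has conditional probability at least $1/2$.

For such $q$, the ball of radius $(1+\varepsilon)aR^{-1/\kappa}$ has measure at least $\frac12e^{-(1+\varepsilon)R}$. By monotonicity, $\Lambda\ge(1-\varepsilon)R$ throughout the ball of radius $(1-\varepsilon)aR^{-1/\kappa}$, so that ball has measure at most $e^{-(1-\varepsilon)R}$. Apply these two bounds with $R=((1\pm\varepsilon)/u)^\kappa\ln N$, respectively, and take $\varepsilon$ small enough. ∎

*Proof of Theorem 9.* The cost claims follow from Theorems 2 and 3 and Lemma 8.

Gaussian measures are log-concave, so $u\mapsto\ln\mu(B(q,ur))/\ln N$ is concave. By Lemma 10, it converges pointwise in probability to $-u^{-\kappa}$. It therefore takes the value $-1$ at some $u$ tending to $1$ in probability. Concavity bounds its derivative there between difference quotients on fixed intervals on either side of $1$. Shrinking those intervals shows that the derivative tends to $\kappa$. The LID divided by $\ln N$ is $u$ times this derivative. ∎

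### 5.2 Vamana

The last theorem uses an index, a search procedure, and the cost measure of [1].

**Theorem 11 (Sublinear Power Law for Vamana).** *Fix $\alpha>1$ and $k=1$. Consider exact Vamana, entered at a random point or at the point nearest a fixed vector. Every beam width with fixed positive recall needs at least $N^{c(\gamma)/2-o(1)}$ distance computations in expectation. Some beam width has recall $1-o(1)$ with at most $N^{1-\Omega(1)}$ distance computations in expectation.*

*Proof.* The lower bound follows from Theorem 2(a) and Lemma 8. For the upper bound, the pruning rule has two consequences.

- **(V1)** For data points $y\ne x$, some out-neighbor $z$ of $y$ has $\|z-x\|\le\|y-x\|/\alpha$.
- **(V2)** Distinct out-neighbors $z,z'$ of $y$ have $\|z-z'\|\ge\max(\|y-z\|,\|y-z'\|)/\alpha$.

**Geometry.** Let $r$ be as in Lemma 10. For fixed $u>1$ and $\varepsilon>0$, the following hold with probability $1-N^{-\Omega(1)}$.

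1. The ball $B(q,ur)$ contains $N^{1-u^{-\kappa}\pm\varepsilon}$ data points.
2. Every ball of radius $ur$ around a data point contains at most $N^{1-\Omega(1)}$ data points.
3. At most $N^{1-\Omega(1)}$ data points $x$ have $\mu(B(x,ur))<N^{-2u^{-\kappa}}$.
4. All data points are within distance $N$ of $q$.

Item 1 follows from Lemma 10 and a Chernoff bound. Item 3 follows from Lemma 10 and Markov's inequality, and item 4 from a second-moment bound. For item 2, apply Lemma 10 at radius $2ur$. A ball of radius $ur$ either lies in the exceptional set or lies within $2ur$ of a non-exceptional point. In both cases its measure is $N^{-\Omega(1)}$, and Chernoff and union bounds apply.

We use these facts for finitely many $u$. No search makes more than $N$ distance computations, so their failure contributes only $N^{1-\Omega(1)}$ to the expectation.

Set
$$u_0=1+\frac{2(\alpha+1)}{\alpha-1},\qquad b=\big\lceil N^{1-(u_0+5)^{-\kappa}}\big\rceil.$$
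By item 1, the nearest neighbor $x^*$ is within $2r$ of $q$. Also, $B(q,(u_0+4)r)$ has fewer than $b$ points, and $B(q,(u_0+6)r)$ has more than $b$.

**Shortcut Phase.** Suppose the closest evaluated point $y$ is farther than $u_0r$ from $q$. Applying (V1) with target $x^*$ gives a neighbor $z$ with
$$\|z-q\|-(u_0-1)r\le\big(\|y-q\|-(u_0-1)r\big)/\alpha.$$
Since $z$ is closer to $q$, the point $y$ is unexpanded and is expanded next. After $O(\log N)$ expansions, the search has therefore evaluated a point within $u_0r$ of $q$.

**Exploration Phase.** From then on, let $x$ be any unevaluated point, and let $y$ be the evaluated point closest to $x$. By (V1), $y$ is unexpanded. By the triangle inequality,
$$\|y-q\|\le u_0r+2\|x-q\|.$$
For $x=x^*$, this places $y$ in $B(q,(u_0+4)r)$ and hence in the beam. So the search cannot stop before it finds $x^*$.

Put $u_1=3u_0+12$. While one of the $b$ nearest points is unevaluated, the same inequality gives an evaluated, unexpanded point within $u_1r$ of $q$. The next expanded point is at least as close. Once all $b$ nearest points are evaluated, they form the beam. Every expansion in this phase thus lies in $B(q,u_1r)$. With $\eta=u_1^{-\kappa}/4$, there are at most $N^{1-3\eta}$ such expansions.

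**Distance Computations.** Let $u_2=\eta^{-1/\kappa}$, and call $x$ *isolated* if $\mu(B(x,u_2r))<N^{-2\eta}$. Every evaluated point other than the entry is an out-neighbor $x$ of an expanded point $y$. There are three cases.

- The point $x$ is isolated. Item 3 bounds the number of these by $N^{1-\Omega(1)}$.
- We have $\|x-y\|\le2\alpha u_2r$. Such points lie in $B(q,(u_1+2\alpha u_2)r)$ or in one of $O(\log N)$ balls around shortcut points. Items 1 and 2 bound their number by $N^{1-\Omega(1)}$.
- Neither holds. By (V2), such neighbors of a given $y$ have disjoint balls of radius $u_2r$, each of measure at least $N^{-2\eta}$. Each $y$ has at most $N^{2\eta}$ of them, for a total of $O(N^{1-\eta})$. ∎

***Discussion 1:* Regime Change.** Truncating the spectrum $i^{-\gamma}$ at dimension $d$ produces a transition like the one observed in [1]. While $\ln N=o(d)$, the omitted terms contribute $o(\beta^s)$ to the sums in Lemma 8, so the exponents are unchanged.

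When $\ln N/d\to\infty$, the bound $R\le\frac d2(\ln(1+t_d)+\gamma)$ forces every $\rho_i$ to tend to $1$. By (3), $\operatorname{artanh}\theta\to\ln2$, so $\theta\to3/5$. Hence
$$W\sim d\ln\tfrac54\approx0.223\,d,\qquad G\sim\tfrac d2\ln2.$$
The second value agrees with Lu's spherical threshold [8].

Other spectra give intermediate laws. For $\lambda_i=e^{-i}$, we have $D\sim\ln\beta$ and $R\sim(\ln\beta)^2/4$. By Corollary 4, the optimal work is then $e^{\Theta(\sqrt{\log N})}$.

***Discussion 2:* Scope.** The results have four limits.

- They concern Gaussian data and queries from the same distribution. The limiting exponent does not depend on a fixed recall target, so this model does not explain the dependence on recall fitted in [1].
- The lower bound needs stability. Constructions that add reverse edges or use a finite construction beam need not be stable, and they are not covered.
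- The exact exponent is for work, which counts every scanned edge. For distinct distance computations, our lower bound has half that exponent.
- The optimal index uses routing nodes. For stable graphs on the data points alone, the optimal exponent of beam search is determined here only to lie in $[c,c_{\rm gr}]$.

## 6 Conclusion

For Gaussian data, the covariance spectrum determines how the cost of search scales. A water-filling formula gives the optimal work of stable indexes, and beam search attains it. A polynomially decaying spectrum keeps revealing new directions as the dataset grows. This makes LID logarithmic and cost polynomial at all large sizes, with both rates set by the decay exponent. No stable pruning rule or search procedure removes this power law.

## References

[1] S. Faghfoor Maghrebi, N. Eslami, N. Dayan. A power law in logarithm's clothing: On the scalability of graph-based vector search. arXiv:2609.02143, 2026.

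[2] Y. Malkov, D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. *IEEE TPAMI*, 2020.

[3] S. J. Subramanya et al. DiskANN: Fast accurate billion-point nearest neighbor search on a single node. *NeurIPS*, 2019.

[4] S. Arya, D. Mount. Approximate nearest neighbor queries in fixed dimensions. *SODA*, 1993.

[5] P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: Guarantees and limitations. *NeurIPS*, 2023.

[6] T. Laarhoven. Graph-based time-space trade-offs for approximate near neighbors. *SoCG*, 2018.

[7] L. Prokhorenkova, A. Shekhovtsov. Graph-based nearest neighbor search: From practice to theory. *ICML*, 2020.

[8] K. Lu. Sharp limits of graph-based nearest neighbor search on the sphere. arXiv:2611.07603, 2026.

[9] M. Daliri et al. On worst-case guarantees for graph-based nearest-neighbor search. arXiv:2610.38133, 2026.

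[10] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

[11] M. Dubiner. Bucketing coding and information theory for the statistical high dimensional nearest neighbor problem. arXiv:0810.4182, 2008. See also arXiv:0810.4188.

[12] E. Sula, M. Gastpar. On Wyner's common information in the Gaussian case. arXiv:1912.07083, 2019.

[13] A. Dembo, I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inf. Theory*, 2002.

[14] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[15] S. Dereich, M. Lifshits. Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.*, 2005.

[16] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

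[17] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[18] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

[19] M. Houle. Local intrinsic dimensionality I: An extreme-value-theoretic foundation for similarity applications. *SISAP*, 2017.
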